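# On the Smallest Bias of Nested Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Monte Carlo (NMC) with $N$ outer and $M$ inner samples has mean squared error $O(1/N+1/M)$ for a Lipschitz outer function, whatever the dimension $D$ of the inner expectation. The second term comes from bias. We ask how much of it can be removed by processing the same samples differently. Assuming only second moments, we show that the minimax mean squared error is
$$\frac1N+\frac1M\min\Big\{1,\ \frac{D}{\min\{M,\log(eN)\}}\Big\}$$
up to universal constants, for all $N$, $M$ and $D$. The unavoidable bias has order $\min\{M^{-1/2},\sqrt D/M\}$. We give the corresponding rate for smooth outer functions and determine the limiting error under repeated nesting. The optimal scheme uses negative weights to imitate a quantum mean estimator with ordinary samples.

## 1 Introduction

Many quantities in experimental design, risk measurement and probabilistic programming are expectations of a nonlinear function of another expectation. NMC estimates them by placing one sample average inside another. Rainforth, Cornish, Yang and Wood [1] bounded its mean squared error by $O(1/N+1/M)$ for Lipschitz outer functions, and the bound improves to $O(1/N+1/M^2)$ for smooth ones [2]. They also showed that general-purpose nested schemes are biased, under a condition that limits cancellation between the inner and outer estimators.

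These results do not say how large the bias has to be. Moreover, the inner expectation in [1] is a vector, yet its dimension plays no part in the bound. This paper determines the best possible use of the NMC samples, and finds that the dimension decides the answer. The inner error term can be improved by more than a constant factor exactly when $D$ is small compared with both $M$ and $\log N$.

Several ways of reducing the bias are known. Jackknife and extrapolation methods [3, 4] rely on an expansion of the bias, which needs additional regularity. Randomised multilevel methods [5, 6] remove the bias by occasionally taking an unbounded number of inner samples. Recent minimax results [7] measure the total number of samples, for a scalar inner expectation. Our question concerns a limit on the number of samples at any one outer point.

The closest statistical work is on populations of coins. Given $M$ flips of each of $N$ coins, Tian, Kong and Valiant [8] recover the distribution of the success probabilities to Wasserstein error $\Theta(1/M)$ once $N$ is exponentially large in $M$. Vinayak et al. [9] obtain $\Theta(1/\sqrt{M\log N})$ for $M$ between $\log N$ and a small power of $N$. Both analyses use the binomial likelihood, and the multivariate extension in [8] rests on an approximation theorem with a dimension-dependent constant.

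We allow arbitrary inner distributions of unknown variance, and obtain the sharp dependence on dimension. The guiding idea comes from quantum computing. Output probabilities of quantum query algorithms are low-degree polynomials [10], and polynomial functionals of a distribution have unbiased estimators [11]. With $k$ queries, a quantum algorithm estimates a scalar mean to error $O(\sigma/k)$ [12], and a vector mean to error $\sigma\min\{k^{-1/2},\sqrt D/k\}$ up to logarithmic factors [13]. We build a classical counterpart with no logarithmic loss, a mean square guarantee, and weights small enough for finite $N$. No quantum result is used in the proofs. Quantum arguments have also produced classical estimators of other functionals [14].

## 2 Problem Formulation

A *model* consists of distributions $p(y)$ and $p(z|y)$ and measurable functions $\phi:\mathcal Y\times\mathcal Z\to\mathbb R^D$ and $f:\mathcal Y\times\mathbb R^D\to\mathbb R$. The target is
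$$I=\mathbb E\,[f(y,\gamma(y))],\qquad \gamma(y)=\mathbb E\,[\phi(y,z)\mid y].$$
We draw independent $y_1,\dots,y_N\sim p(y)$ and, given these, independent $z_{n,m}\sim p(z|y_n)$ for $m\le M$. The NMC estimator is
$$I_{N,M}=\frac1N\sum_{n=1}^N f\Big(y_n,\frac1M\sum_{m=1}^M\phi(y_n,z_{n,m})\Big).$$

A *scheme* is any randomised measurable function of all the triples $(y_n,z_{n,m},\phi(y_n,z_{n,m}))$. It may depend on $f$, $p(y)$ and $p(z|y)$, but it learns about $\phi$ only through these triples. A scheme may ignore samples. Multilevel and adaptive methods are therefore included, provided they use at most $N$ outer points and at most $M$ inner samples at each.

Let $|\cdot|$ be the Euclidean norm. The class $\mathcal M_1(D)$ contains the models for which every $f(y,\cdot)$ is 1-Lipschitz and
$$\operatorname{Var} f(y,\gamma(y))\le1,\qquad \mathbb E\,|\phi(y,z)-\gamma(y)|^2\le1 .$$
After rescaling, this covers the hypotheses of [1, Theorem 2] for real-valued $f$. The inner variance is bounded only on average over $y$. The subclass $\mathcal M_2(D)$ also requires every $f(y,\cdot)$ to have a 1-Lipschitz gradient. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

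Section 3 constructs the inner estimator. Section 4 gives the optimal convergence rate, and Section 5 the smallest bias. The theorems are proved in the Appendices.

## 3 Reformulation with Signed Weights

Consider first $k$ flips of a coin with mean $\mu$. No estimator locates $\mu$ to much better than $k^{-1/2}$. However, Jackson's approximation kernel gives probability distributions $Q_\mu$, concentrated within $O(1/k)$ of $\mu$, that depend on $\mu$ as a polynomial of degree $k$. We cannot sample from $Q_\mu$, but we can estimate integrals against it without bias. This is all that the outer average needs.

Define a *signed sampler of cost $k$* to be a randomised map from at most $k$ i.i.d. inputs to a real weight $\omega$ and an output $W$, such that $|\omega|\le e^k$ and
$$Q_P(A)=\mathbb E\,[\omega\,\mathbf 1\{W\in A\}]$$
is a probability measure for every input law $P$. We call $Q_P$ the *virtual law* of $W$. In particular $\mathbb E\,\omega=1$, and $\mathbb E[\omega h(W)]=\int h\,dQ_P$ whenever $h(W)$ is integrable.

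**Theorem 1.** *For all integers $k,D\ge1$ there is a signed sampler of cost $k$ on $\mathbb R^D$ such that, for every law $P$ with mean $\mu$ and $\sigma^2=\mathbb E|X-\mu|^2<\infty$,*
$$\int|w-\mu|^2\,Q_P(dw)\le C\sigma^2\min\Big\{\frac1k,\frac{D}{k^2}\Big\}.$$
*The sampler does not depend on $\sigma$, and its output always satisfies*
$$|W-X_1|\le k\max_{i\le k}|X_i-X_1|.\tag{1}$$

*Remark 1.* Negative weights are necessary. Suppose that $\omega\ge0$ and the inputs are $\pm1$ with mean $\mu$. The virtual law is then a binomial mixture of $k+1$ nonnegative measures that do not depend on $\mu$. It has mass one for every $\mu$, so each of these measures has mass one. The virtual laws at $\mu=0$ and $\mu=1/(2\sqrt k)$ are thus no further apart in total variation than the two binomials, whose distance is at most $1/2$. One of them must have $\int|w-\mu|\,dQ_P\ge1/(8\sqrt k)$.

To use Theorem 1 at an outer point $y$, form $k+1$ disjoint blocks of $b=\lfloor M/(k+1)\rfloor$ inner values. Let $X_0,\dots,X_k$ be the block averages, and run the sampler on $X_1,\dots,X_k$. Writing $f$ for $f(y,\cdot)$, put
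$$\begin{aligned}\Psi_1&=f(X_0)+\omega\,\big(f(W)-f(X_0)\big),\\ \Psi_2&=\Psi_1+\omega\,\langle\nabla f(W),X_0-W\rangle .\end{aligned}\tag{2}$$
Our scheme for $\mathcal M_s(D)$ averages $\Psi_s$ over the $N$ outer points. For $s=1$ it treats $f$ as a black box and evaluates it twice per outer point.

## 4 The Optimal Convergence Rate

Increasing $k$ in (2) lowers the bias and enlarges the weights. The outer average can absorb the weights while $k$ is a small multiple of $\log N$. The next theorem shows that no scheme improves on this trade-off. Define
$$\Lambda=\min\{M,\log(eN)\},\qquad \delta^2=\frac1M\min\Big\{1,\frac D\Lambda\Big\}.$$

**Theorem 2.** *Let $N,M,D\ge1$ and $s\in\{1,2\}$.*

*(a) There is a scheme whose mean squared error is at most $C(1/N+\delta^{2s})$ on every model in $\mathcal M_s(D)$.*

*(b) Every scheme has mean squared error at least $c(1/N+\delta^{2s})$ on some model in $\mathcal M_s(D)$. In this model $y$ and $z$ are independent and uniform on $[0,1)$, $|\phi|=1$, and $f$ does not depend on $y$.*

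For Lipschitz $f$ there are three regimes.

| Smallest of $D$, $\log(eN)$, $M$ | Minimax mean squared error |
|---|---|
| $\log(eN)$ or $M$ | $1/N+1/M$ |
| $D$, with $\log(eN)\le M$ | $1/N+D/(M\log(eN))$ |
| $D$, with $M\le\log(eN)$ | $1/N+D/M^2$ |

In the first regime plain NMC is already optimal.

*Remark 2.* When $z$ is independent of $y$, the same inner samples can be reused at every outer point. The proof of (b) applies unchanged to that design. The hard model depends on the scheme and on $N$, so (b) does not conflict with regression methods that exploit regularity of $\gamma$ in $y$.

*Remark 3.* Suppose that $NM\le T$, and let $\kappa=\min\{1,D/\log(eT)\}$. Then $1/N+\delta^2\ge1/N+\kappa/M\ge2\sqrt{\kappa/T}$, and taking $M$ of order $\sqrt{\kappa T}$ attains this order. The rate $T^{-1/2}$ found in [1] can thus be improved by exactly the factor $\sqrt\kappa$ on this design. Multilevel designs do much better for a given total cost, but (b) still bounds the size of their finest level from below.

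## 5 The Size of the Inherent Bias

We next isolate the error that no number of outer samples can remove. Put
$$\beta(M,D)=\min\{M^{-1/2},\sqrt D/M\}.$$

**Theorem 3.** *Let $N,M,D\ge1$ and $s\in\{1,2\}$. Among schemes whose variance is bounded over $\mathcal M_s(D)$, the infimum of the worst-case absolute bias lies between $c\,\beta(M,D)^s$ and $C\,\beta(M,D)^s$.*

*Remark 4.* The impossibility result [1, Theorem 3] leaves open whether an outer estimator tailored to $f$ could cancel the bias of the inner one. Theorem 3 places no restriction on how the two interact. With bounded variance and at most $M$ inner samples, complete cancellation is impossible, and the proof shows that a plain outer average already achieves the smallest order of bias.

Signed samplers can themselves be nested. Fix a depth $K\ge1$ and a process $y_0,\dots,y_K$. Following [2], define
$$\gamma_i(y_{0:i-1})=\mathbb E\big[f_i(y_{0:i},\gamma_{i+1}(y_{0:i}))\mid y_{0:i-1}\big]\in\mathbb R^{D_i},\qquad 0\le i\le K,$$
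with $\gamma_{K+1}=0$ and $D_0=1$. Assume that each $f_i$ is 1-Lipschitz in its last argument and that $\mathbb E|f_i(y_{0:i},\gamma_{i+1})-\gamma_i|^2\le1$. A scheme now sees a tree with $N_i$ conditionally independent draws of $y_i$ below each sampled $y_{0:i-1}$. It also sees the functions $f_i(y_{0:i},\cdot)$ at the sampled nodes.

**Theorem 4.** *Let $\beta_i=\beta(N_i,D_i)$. As $N_0\to\infty$, the minimax root mean squared error for $\gamma_0$ decreases to a limit between*
$$c\max_{1\le i\le K}\beta_i\qquad\text{and}\qquad\exp\Big(C\sum_{i=1}^K\beta_i\Big)-1 .$$
*The limit therefore has order $\sum_{i=1}^K\beta_i$, with constants depending only on $K$.*

## 6 Conclusions

We have found the minimax error of nested estimation jointly in the two sample sizes and the inner dimension. In low dimension, signed weights reduce the bias from $M^{-1/2}$ to $\sqrt D/M$, although the full gain in mean squared error needs exponentially many outer samples. Once $D$ exceeds $M$ or $\log N$, no processing of the samples improves on NMC by more than a constant factor in the worst case. Our constants are large, and we do not propose the construction as a practical algorithm. The exact rate for repeated nesting at finite $N_0$ is not determined here.

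## Appendix A. Proof of the Signed Sampler Bound (Theorem 1)

Signed samplers compose like ordinary randomised algorithms. Run one sampler, then run a second on fresh inputs, transformed in a way that may depend measurably on the first output. Multiply the weights. By Fubini's theorem, the virtual law of the pair is the first virtual law followed by the second as a conditional law. Costs add, and independent runs are independent under the virtual law. We may therefore reason with virtual probabilities $\mathbb Q$ and expectations $\mathbb E_{\mathbb Q}$ in the usual way.

The first lemma estimates the phase $e^{in\mathbb EU}$ by a statistic whose mean stays in the unit disc for *every* input law. Its Cayley transform is the one used in [12], and damping as a way to avoid logarithmic losses was suggested by the transducers of [15]. Fix $\eta=1/200$.

**Lemma 1.** *Let $n\ge1$ be an integer and $m=\lceil2\pi n/\eta^3\rceil$. There is a continuous function $a:\mathbb R^m\to\mathbb C$ with $|a|\le e^m$ such that, for i.i.d. real $U_1,\dots,U_m$, the mean $A=\mathbb E\,a(U_1,\dots,U_m)$ satisfies $|A|\le1$. If $\mathbb EU^2<\infty$, then also*
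$$|A-e^{in\mathbb EU}|\le\eta\,(3+\mathbb EU^2).$$

*Proof.* For real $u$ let $\rho_u=-(1+iu)/(1-iu)$, which has modulus one. For $|\zeta|<1$ put
$$g_u(\zeta)=\frac{\rho_u\zeta}{1-\rho_u\zeta},\qquad h_u(\zeta)=1+2g_u(\zeta)=\frac{1+\rho_u\zeta}{1-\rho_u\zeta},\qquad F(\zeta)=e^{-n\,\mathbb E\,h_U(\zeta)}.$$
Since $\operatorname{Re}h_u\ge0$, the function $F(\zeta)=\sum_jc_j\zeta^j$ is holomorphic and bounded by one in the disc.

Let $\lambda=\eta/n$ and $r=(1-\lambda)/(1+\lambda)$. Direct calculation gives
$$h_u(r)=\frac{\lambda-iu}{1-i\lambda u},\qquad h_u(r)+iu=\frac{\lambda(1+u^2)}{1-i\lambda u}.$$
The map $x\mapsto e^{-x}$ is 1-Lipschitz on the closed right half-plane, so
$$|F(r)-e^{in\mathbb EU}|\le\eta\,(1+\mathbb EU^2).\tag{3}$$

Let $K_m$ be the Fejér probability density on $[-\pi,\pi]$, and define
$$A=\int F(re^{it})K_m(t)\,dt=\sum_{j=0}^m\Big(1-\frac j{m+1}\Big)c_jr^j.\tag{4}$$
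Clearly $|A|\le1$. Cauchy's estimate gives $|F(re^{it})-F(r)|\le|t|/(1-r)\le|t|/\lambda$. Since $K_m(t)\le\pi/(2mt^2)$, its mass outside $[-\eta\lambda,\eta\lambda]$ is at most $\pi/(m\eta\lambda)$. Hence
$$|A-F(r)|\le\eta+\frac{2\pi}{m\eta\lambda}\le2\eta .$$
Together with (3), this gives the required approximation.

It remains to estimate $A$ without bias. For $j\le m$, let $\hat c_j$ be the coefficient of $\zeta^j$ in
$$e^{-n}\sum_{l=0}^{m}\frac{(-2n)^l}{l!}\,g_{U_1}(\zeta)\cdots g_{U_l}(\zeta).$$
Because $g_u(0)=0$, terms with $l>m$ would not affect this coefficient. Independence therefore gives $\mathbb E\hat c_j=c_j$. On $|\zeta|=1/2$ we have $|g_u|\le1$, so $|\hat c_j|\le2^je^n$. Define $a$ by replacing $c_j$ with $\hat c_j$ in (4). Then $|a|\le2^{m+1}e^n\le e^m$. ∎

We now recover all coordinates of the mean at once by a Fourier transform, as in [16, 13].

**Lemma 2.** *For each integer $n\ge1$ there is a signed sampler of cost $Cn$ on $\mathbb R^D$ such that $\mathbb E|X|^2\le1$ implies*
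$$\mathbb Q\big(|W-\mathbb EX|<5\sqrt D/n\big)\ge15/16 .$$

*Proof.* Let $\psi$ be the square root of the standard Gaussian density on $\mathbb R^D$. With $a$ and $m$ from Lemma 1, put
$$b(\theta)=\psi(\theta)\,a(\langle\theta,X_1\rangle,\dots,\langle\theta,X_m\rangle).$$
Let $b'$ be an independent copy formed from $m$ further inputs, and let $B=\mathbb Eb$. Then $\|b\|_2\le e^m$, while $\|B\|_2\le1$ for every input law. With hats denoting the unitary Fourier transform, define
$$q(\xi)=\operatorname{Re}\big(\hat b(\xi)\overline{\hat b'(\xi)}\big)+\big(1-\operatorname{Re}\langle b,b'\rangle\big)\psi(\xi)^2 .$$
Plancherel's theorem and Cauchy–Schwarz give $\|q\|_1\le3e^{2m}$. Moreover,
$$\mathbb E\,q=|\hat B|^2+(1-\|B\|_2^2)\,\psi^2$$
is a probability density for every input law.

Draw $\xi$ from $|q|/\|q\|_1$, which is well defined since $\int q=1$. Return $W=\xi/n$ and $\omega=\|q\|_1\operatorname{sign}q(\xi)$. This is a signed sampler of cost $2m+2$, and the virtual density of $\xi$ is $\mathbb Eq$.

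Suppose that $S=\mathbb E[XX^\top]$ has trace at most one, and let $\mu=\mathbb EX$. Put $B_0(\theta)=\psi(\theta)e^{in\langle\theta,\mu\rangle}$. For standard Gaussian $\theta$ we have $\mathbb E(\theta^\top S\theta)^2=(\operatorname{tr}S)^2+2\operatorname{tr}S^2\le3$. Lemma 1 therefore gives
$$\|B-B_0\|_2\le\eta\,(3+\sqrt3)\le5\eta .$$
The function $|\hat B_0|^2$ is the Gaussian density with mean $n\mu$ and independent coordinates of variance $1/4$. By Markov's inequality it gives mass at least $0.99$ to $G=\{\xi:|\xi-n\mu|<5\sqrt D\}$. Thus
$$\mathbb Q(\xi\in G)\ge\|\hat B\,\mathbf 1_G\|_2^2\ge(\sqrt{0.99}-5\eta)^2\ge15/16 .\qquad∎$$

To obtain a mean square bound we work at several resolutions, repeating the coarse ones more often as in [17]. The runs are combined by the majority rule of [18] and a Lepski-type intersection of confidence sets.

**Lemma 3.** *For each $n=2^J$, $J\ge0$, there is a signed sampler of cost $Cn$ with output in the closed unit ball and the following property. For every $\tau\ge1$, if $|X|\le1$ and $\mathbb E|X|^2\le\tau^2/n^2$, then*
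$$\mathbb E_{\mathbb Q}|W-\mathbb EX|^2\le C\tau^4D/n^4 .$$

*Proof.* For $0\le j\le J$ put $n_j=n2^{-j}$ and $r_j=5\sqrt D/n_j^2$. Run Lemma 2 with parameter $n_j$ on copies of $n_jX$, and divide its output by $n_j$. Do this $6(j+1)$ times. The total cost is at most $C\sum_j(j+1)n_j\le Cn$.

Let $S_j$ be the set of points at distance less than $r_j$ from more than half of the level-$j$ outputs. This set is open and has diameter at most $2r_j$. Find the least $j$ for which $S_j\cap\dots\cap S_J$ is nonempty, and take the first point of this intersection in a fixed enumeration of the rational points. If there is no such $j$, take the origin. Let $W$ be the projection of the chosen point onto the unit ball.

Write $\mu=\mathbb EX$. If $\mu\in S_i\cap\dots\cap S_J$, then the chosen point lies in $S_i$, so $|W-\mu|\le2r_i$. Let $j_0=\min\{J,\lceil\log_2\tau\rceil\}$. For $j\ge j_0$ we have $\mathbb E|n_jX|^2\le1$, and hence
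$$\mathbb Q(\mu\notin S_j)\le2^{6(j+1)}\,16^{-3(j+1)}=64^{-(j+1)}.$$

If no set $S_j$ with $j\ge j_0$ misses $\mu$, the error is at most $2r_{j_0}$. Otherwise let $j$ be the largest index for which this happens. The error is then at most $2r_{j+1}=8r_j$ if $j<J$, and at most $2\le8r_J$ if $j=J$. Since $r_j^2=25D\,16^j/n^4$,
$$\mathbb E_{\mathbb Q}|W-\mu|^2\le4r_{j_0}^2+\sum_{j=j_0}^J64\,r_j^2\,64^{-(j+1)}\le C\tau^4D/n^4 .\qquad∎$$

An unknown variance is handled by clipping at an extreme quantile, an idea taken from [19]. The next lemma reaches the upper $1/n^2$ quantile with $O(n)$ inputs.

**Lemma 4.** *For each integer $n\ge1$ there is a signed sampler of cost $Cn$ whose output $R$ is one of its real inputs, with the following property. If the inputs have distribution function $H$, then $R$ has the virtual law of $H^{-1}(1-V/n^2)$. Here $H^{-1}$ is the quantile function, and $V\in(0,n^2)$ has a fixed law satisfying*
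$$\mathbb E\,[(1+V)^2/V]\le C .$$

*Proof.* For $u=\sin^2\alpha$ with $0\le\alpha\le\pi/2$, put $g(u)=u\,(\sin n\alpha/\sin\alpha)^8$. This is a polynomial in $u$ of degree $4n-3$, and $0\le g(u)\le u\min\{n^8,u^{-4}\}$. For $u\le n^{-2}$ we have $n\alpha\le\pi/2$, so $g(u)\ge u\,(2n/\pi)^8$. Hence $\int_0^1g\ge cn^4$.

Let $V/n^2$ have density proportional to $g$. The density of $V$ at $v$ is then at most $Cv\min\{1,v^{-4}\}$, which proves the moment bound.

On $[0,1]$, the distribution function of $1-V/n^2$ is a polynomial $G(x)=\sum_{j=1}^{4n}G_jx^j$ bounded by one. Its coefficients in the Chebyshev basis $T_j(2x-1)$ have modulus at most 2, and the absolute monomial coefficients of $T_j(2x-1)$ sum to $T_j(3)\le6^j$. Thus $Z=\sum_j|G_j|\le e^{Cn}$.

Choose $j$ with probability $|G_j|/Z$. Return the maximum of the first $j$ inputs, with weight $Z\operatorname{sign}G_j$. Then
$$\mathbb E[\omega\,\mathbf 1\{R\le r\}]=\sum_jG_jH(r)^j=G(H(r)),$$
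which is the distribution function of $H^{-1}(1-V/n^2)$. ∎

*Proof of Theorem 1.* If $D\ge k$, use the sample mean with weight one. Otherwise let $n$ be a power of two, chosen below. Condition on $X_1=x$. For a fresh input $X$, write
$$Y=X-x,\qquad \nu^2=\mathbb E|Y|^2=\sigma^2+|x-\mu|^2,\qquad \Gamma=\frac{|Y|}{\sqrt{\max\{U,n^{-2}\}}},$$
where $U$ is independent and uniform on $(0,1)$. Then $|Y|\le\Gamma\le n|Y|$. Conditioning on $Y$ shows that, for $r>0$,
$$\mathbb P(\Gamma\ge r)\le\frac{\nu^2}{r^2},\qquad \mathbb E\min\Big\{1,\frac{|Y|^2}{r^2}\Big\}\le\mathbb P(\Gamma>r)+\frac1{n^2}.\tag{5}$$

Apply Lemma 4 to copies of $\Gamma$, obtaining $R$. If $R=0$, return $W=x$. Otherwise apply Lemma 3 to fresh copies of $Y'=Y/\max\{R,|Y|\}$, obtaining $W'$, and return $W=x+RW'$.

For the analysis, fix $v\in(0,n^2)$ and the value $R=H^{-1}(1-v/n^2)$, where $H$ is the distribution function of $\Gamma$. Then $\mathbb P(\Gamma>R)\le v/n^2\le\mathbb P(\Gamma\ge R)$. If $R>0$, (5) gives
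$$R^2\le\nu^2n^2/v,\qquad \mathbb E|Y'|^2\le(1+v)/n^2 .$$
By Cauchy–Schwarz, the clipping error satisfies
$$|\mathbb EY-R\,\mathbb EY'|\le\mathbb E\big[|Y|\mathbf 1\{|Y|>R\}\big]\le\nu\sqrt v/n .$$
If $R=0$, the same bound holds for $|\mathbb EY|$. In either case, using Lemma 3 with $\tau^2=1+v$, the conditional virtual mean squared error of $W$ is at most
$$\frac{2\nu^2v}{n^2}+\frac{CR^2(1+v)^2D}{n^4}\le\frac{C\nu^2D}{n^2}\cdot\frac{(1+v)^2}{v}.$$
Average over $v$ by Lemma 4, and over $X_1$ using $\mathbb E\nu^2=2\sigma^2$. This gives $\mathbb E_{\mathbb Q}|W-\mu|^2\le C\sigma^2D/n^2$.

The total cost is at most $C_1n$ for a universal $C_1\ge1$. Take $n$ to be the largest power of two with $C_1n\le k$. Then $n\ge k/(2C_1)$, and $|W-X_1|\le R\le n\max_i|X_i-X_1|$ proves (1). If $k<C_1$, return $X_1$ with weight one instead. ∎

## Appendix B. Proof of the Upper Bound (Theorem 2(a))

We first analyse (2) for any $1\le k\le M-1$. Given $y$, the block average $X_0$ has mean $\gamma=\gamma(y)$ and is independent of $(\omega,W)$. If $Q$ is the conditional virtual law of $W$, then
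$$\mathbb E[\Psi_1\mid y]=\int f(w)\,Q(dw),\qquad \mathbb E[\Psi_2\mid y]=\int\big(f(w)+\langle\nabla f(w),\gamma-w\rangle\big)\,Q(dw).$$
The integrand for $\Psi_s$ differs from $f(\gamma)$ by at most $|w-\gamma|^s$. Also $\mathbb E|X_i-\gamma|^2\le1/b\le4k/M$, where the expectation includes $y$. Theorem 1 and Jensen's inequality give
$$|\mathbb E\Psi_s-I|\le C\Big(\frac1M\min\Big\{1,\frac Dk\Big\}\Big)^{s/2}.\tag{6}$$
By the Lipschitz property and (1),
$$|\Psi_s-f(\gamma)|\le|X_0-\gamma|+2e^k|W-X_0|\le Cke^k\max_{0\le i\le k}|X_i-\gamma| .$$
Bounding the squared maximum by the sum of squares yields
$$\operatorname{Var}\Psi_s\le2+Ck^4e^{2k}/M.\tag{7}$$

Suppose first that $\Lambda\le16D$, so that $\delta^2\ge1/(16M)$. Use plain NMC. Its variance is at most $4/N$. Its bias is at most $M^{-s/2}$, by the Lipschitz property for $s=1$ and by a first-order Taylor expansion for $s=2$. This proves the claim in this case.

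Otherwise take $k=\lfloor\Lambda/16\rfloor\ge\Lambda/32$. By (6), the squared bias is at most $C\delta^{2s}$. Since $k\le\log(eN)/16$, we have $k^4e^{2k}\le CN^{1/4}$. By (7) and the inequality of arithmetic and geometric means, the variance of the outer average is at most
$$\frac2N+\frac{C}{N^{3/4}M}\le\frac CN+\frac{C}{N^{1/2}M^2}\le\frac CN+\frac{C}{(M\log(eN))^2}.$$
Finally, $1/(M\log(eN))\le\delta^2\le1$, so the last term is at most $C\delta^{2s}$. ∎

## Appendix C. Proof of the Lower Bound (Theorem 2(b))

We compare two priors on models. Let $(P_x)$ be a family of laws on the signed coordinate vectors $\{\pm e_1,\dots,\pm e_D\}$, with means $\mu_x$. For finitely supported priors $\pi_0,\pi_1$ on $x$, write
$$\bar P_i=\int P_x^{\otimes M}\,\pi_i(dx),\qquad I_i=\int f(\mu_x)\,\pi_i(dx).$$
Here $f:\mathbb R^D\to\mathbb R$ is called *admissible* if it has the smoothness required in $\mathcal M_s(D)$ and $|f|\le1$ on the unit ball.

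**Lemma 5.** *If $f$ is admissible and $\operatorname{TV}(\bar P_0^{\otimes N},\bar P_1^{\otimes N})\le1/2$, then every scheme has mean squared error at least $(I_1-I_0)^2/9$ on some model of the kind described in Theorem 2(b).*

*Proof.* Assume that $I_1\ne I_0$. Divide $[0,1)^2$ into an $L\times L$ grid, with rows indexed by $y$. Under hypothesis $i$, draw an independent $x_l\sim\pi_i$ for each row $l$. Fill the cells of that row with independent draws from $P_{x_l}$, and let $\phi$ be the resulting piecewise constant function. Every realisation is a model in $\mathcal M_s(D)$.

Each row average is within $L^{-1/2}$ of $\mu_{x_l}$ in root mean square. Averaging over rows gives $\mathbb E_i(I-I_i)^2\le4/L$.

With probability tending to one as $L\to\infty$, the $y_n$ fall in distinct rows and, for each $n$, the $z_{n,m}$ fall in distinct columns. Given such sample locations, the observed values of $\phi$ have law $\bar P_i^{\otimes N}$. The two laws of the data are therefore at total variation distance at most $1/2+o(1)$. Any scheme $\hat I$ satisfies
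$$\mathbb E_0(\hat I-I_0)^2+\mathbb E_1(\hat I-I_1)^2\ge\frac{(I_1-I_0)^2}{2}\Big(\frac12-o(1)\Big).$$
By Minkowski's inequality, $\max_i\mathbb E_i(\hat I-I)^2\ge(I_1-I_0)^2/8-o(1)$. For large $L$, some realisation has the claimed error. ∎

The priors in the next lemma match moments on a window of width of order $\sqrt{q/M}$, as in the scalar argument of [9]. A dimension count gives the dependence on $D$.

**Lemma 6.** *For each integer $1\le q\le M$ there are a family $(P_x)$, priors $\pi_0,\pi_1$ and an admissible $f$ such that*
$$I_1-I_0\ge c\Big(\frac1M\min\Big\{1,\frac Dq\Big\}\Big)^{s/2},\qquad \operatorname{TV}(\bar P_0,\bar P_1)\le e^{-q/2}.$$
*If $q=M$, then $\bar P_0=\bar P_1$.*

*Proof.* Let $d=\min\{D,q\}$ and regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. For $x\in[-1,1]^d$ put $P_x(\pm e_j)=(1\pm x_j)/(2d)$ for $j\le d$, so that $\mu_x=x/d$. Set
$$a=\frac1e\sqrt{\frac qM},\qquad \rho=\frac{a\,d^{3/2}}{15\,q}.$$

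Let $S$ be a maximal $\rho$-separated subset of $[-a,a]^d$. The balls of radius $\rho$ about its points cover the cube. Each has volume at most $(\rho\sqrt{2\pi e/d})^d<(5\rho/\sqrt d)^d$. Consequently
$$|S|>\Big(\frac{2a\sqrt d}{5\rho}\Big)^d=\Big(\frac{6q}d\Big)^d\ge\Big(\frac{e(q+d)}{d}\Big)^d\ge\binom{q+d}{d}.$$
The last quantity is the dimension of the space of polynomials of total degree at most $q$. Some nonzero signed measure on $S$ therefore annihilates all these polynomials. Its total mass is zero, so after scaling it equals $\Delta=\pi_1-\pi_0$ for probability measures with disjoint supports.

Let $h=\rho/(2d)=(30e)^{-1}\sqrt{d/(qM)}$ and $\chi(w)=\max\{0,1-|w|^2\}^2$. Define
$$f(w)=\frac{h^s}{8}\sum_{x\in\operatorname{supp}\pi_1}\chi\Big(\frac{w-\mu_x}{h}\Big).$$
The means $\mu_x$, $x\in S$, are $2h$-separated, so the supports of the summands have disjoint interiors. The gradient of $\chi$ is continuous and has norm at most 2. Off the unit sphere, its Hessian has operator norm at most 8. Hence $f$ is admissible. We have $I_1=h^s/8$ and $I_0=0$, which proves the first claim.

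Let $\ell_x$ be the density of $P_x^{\otimes M}$ with respect to the uniform law on $\{\pm e_1,\dots,\pm e_d\}^M$. Under that law, $\mathbb E[\ell_x\ell_{x'}]=(1+\langle x,x'\rangle/d)^M$. By Cauchy–Schwarz,
$$4\operatorname{TV}(\bar P_0,\bar P_1)^2\le\iint\Big(1+\frac{\langle x,x'\rangle}d\Big)^M\Delta(dx)\,\Delta(dx').$$
Expand the power. The terms of degree at most $q$ vanish, and $|\langle x,x'\rangle|/d\le a^2$. Thus
$$\operatorname{TV}(\bar P_0,\bar P_1)^2\le\sum_{j=q+1}^M\binom Mja^{2j}\le\sum_{j=q+1}^M\Big(\frac{q}{ej}\Big)^j\le e^{-q}.$$
The sum is empty when $q=M$. ∎

*Proof of Theorem 2(b).* Apply Lemma 6 with $q=\min\{M,\lceil2\log(eN)\rceil\}\le3\Lambda$. The total variation distance between the $N$-fold products is at most $N\operatorname{TV}(\bar P_0,\bar P_1)\le1/e$. Lemma 5 gives the lower bound $c\,\delta^{2s}$.

For the other term take $f(w)=w_1$, and let $P_x$ be the point mass at $xe_1$ for $x=\pm1$. Let $\pi_0$ and $\pi_1$ have means $0$ and $1/(2\sqrt N)$. The chi-squared divergence of the $N$-fold products is $(1+1/(4N))^N-1<1$, so their total variation distance is at most $1/2$. Lemma 5 gives the lower bound $1/(36N)$. The larger of the two bounds is at least $c(1/N+\delta^{2s})$. ∎

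## Appendix D. Proof of the Bias Bounds (Theorems 3 and 4)

Since $\Lambda\le M$, we have $\delta\ge\beta(M,D)$ for every $N$.

*Proof of Theorem 3.* For the upper bound, use plain NMC if $M=1$. Otherwise use (2) with $k=M-1$. By (6) the bias is at most $C\beta(M,D)^s$, and by (7) the variance is bounded over the class.

For the lower bound, suppose that a scheme has absolute bias at most $B$ and variance at most $V$ throughout $\mathcal M_s(D)$. The average of $J$ independent copies is a scheme with $JN$ outer points and mean squared error at most $B^2+V/J$. Theorem 2(b) gives $B^2+V/J\ge c\,\beta(M,D)^{2s}$. Let $J\to\infty$. ∎

*Proof of Theorem 4.* The minimax error is nonincreasing in $N_0$, because samples can be ignored.

For the upper bound, we attach to each node $y_{0:i-1}$, $i\ge1$, an estimate $W_i$ of $\gamma_i$ and a weight $\Omega_i$. Start with $W_{K+1}=0$ and $\Omega_{K+1}=1$. At a node $y_{0:i-1}$, apply Theorem 1 with $k=N_i$ to the values $X=f_i(y_{0:i},W_{i+1})$ of its children. Let $W_i$ be the output, and let $\Omega_i$ be the sampler's weight multiplied by the weights of all the children.

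The children are conditionally independent. By Fubini's theorem, the conditional virtual law of $W_i$ is $Q_P$, where $P$ is the conditional virtual law of one value $X$. Let $\mu_P$ and $\sigma_P^2$ be the mean and total variance of $P$. Let $\epsilon_i^2$ be the virtual mean squared error of $W_i$, averaged over $y_{0:i-1}$. The assumptions give
$$\mathbb E|\mu_P-\gamma_i|^2\le\epsilon_{i+1}^2,\qquad \mathbb E\,\sigma_P^2\le(1+\epsilon_{i+1})^2 .$$
Theorem 1 and Minkowski's inequality now yield $\epsilon_i\le\epsilon_{i+1}+C\beta_i(1+\epsilon_{i+1})$. Since $\epsilon_{K+1}=0$,
$$1+\epsilon_1\le\prod_{i=1}^K(1+C\beta_i)\le\exp\Big(C\sum_{i=1}^K\beta_i\Big).$$

For the $n$th outermost sample, write $F^{(n)}=f_0(y_0,W_1)$ and $\Omega^{(n)}=\Omega_1$. Return
$$F^{(1)}+\frac1{N_0-1}\sum_{n=2}^{N_0}\Omega^{(n)}\big(F^{(n)}-F^{(1)}\big).$$
Its error is
$$(F^{(1)}-\gamma_0)\Big(1-\frac1{N_0-1}\sum_{n\ge2}\Omega^{(n)}\Big)+\frac1{N_0-1}\sum_{n\ge2}\Omega^{(n)}\big(F^{(n)}-\gamma_0\big).$$
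Since $\mathbb E\,\Omega^{(n)}=1$, the bias is at most $\epsilon_1$. The weights are bounded in terms of $N_1,\dots,N_K$ alone. By (1) and backward induction, so are the actual second moments $\mathbb E|W_i-\gamma_i|^2$ and $\mathbb E(F^{(n)}-\gamma_0)^2$. The variance is therefore $O(1/N_0)$ uniformly over the models, which proves the upper bound.

For the lower bound, fix $i\ge1$ and let all the $y_j$ be independent and uniform on $[0,1)$. Given a model $(f,\phi)$ of the kind in Theorem 2(b), with $s=1$ and $D=D_i$, set
$$f_i(y_{0:i},w)=\phi(y_{i-1},y_i),\qquad f_{i-1}(y_{0:i-1},w)=f(w)\,e_1 .$$
Set $f_j(y_{0:j},w)=w_1e_1$ for $j<i-1$, and $f_j=0$ for $j>i$. Then $\gamma_0=I$. Apart from independent noise, the tree contains exactly the data of Section 2 with $N=N_0\cdots N_{i-1}$ and $M=N_i$. By Theorem 2(b), the worst-case root mean squared error is at least $c\beta_i$ for every $N_0$. ∎
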